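# How Much Can Minimal Revision Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal revision accepts an observation by promoting only the most plausible states that satisfy it. Baccini, Christoff, Gierasimczuk and Verbrugge proved that it learns every finitely identifiable space, and characterised its successful priors on finite spaces. We characterise its successful priors on all countable spaces, obtaining both theorems as special cases. We deduce that it learns every learnable space whose observables are closed under intersection, and that its success on finite spaces is decidable in polynomial time. We then show that the class of spaces it learns is $\boldsymbol\Sigma^1_1$-complete, and $\boldsymbol\Sigma^1_2$-complete if priors must be well-founded. Hence no tell-tale condition on the space alone can replace our characterisation. Finally, we determine exactly which spaces it learns from data with finitely many corrected errors.

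## 1 Introduction

An investigator often faces infinitely many hypotheses. An engineer probing an unknown device, for example, may have no bound on the number of its components. She can rank the possible designs and, after each test, move to the top the best designs that fit the result, leaving the rest of her ranking alone. This is Boutilier's *minimal revision* [5]. When does it lead her to the right design, and how must she rank the designs at the start?

Kelly [11] exposed limitations of this policy as a learning method. Gierasimczuk [7] and Baltag, Gierasimczuk and Smets [3] showed that it fails on some learnable spaces, whereas conditioning succeeds on all of them. The closest work to ours is that of Baccini, Christoff, Gierasimczuk and Verbrugge [2]. They prove that minimal revision learns all finitely identifiable spaces, characterise its appropriate priors on finite spaces, and give a four-state space on which errors defeat it. They ask which priors work on arbitrary spaces, with or without errors, and which spaces the method learns.

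Section 2 fixes the framework. In Section 3 we characterise the appropriate priors on arbitrary spaces (Theorem 1). We use this to describe the spaces learned when the observables form a base (Theorem 2), and when each state satisfies finitely many observables (Theorem 3). In Section 4 we find the exact complexity of the general problem, which rules out any such description for all spaces (Theorem 4). Section 5 characterises the spaces and priors that tolerate errors (Proposition 1, Theorems 5 and 6). Section 6 concludes.

## 2 Background and Preliminary Definitions

We use the framework of [2, 3].

**Definition 1.** An **epistemic space** $\mathbf S=\langle S,O\rangle$ consists of a nonempty countable set $S$ of states and a countable set $O\subseteq\mathcal P(S)$ of observables. The sets $O_s=\{p\in O:s\in p\}$ must be pairwise distinct. The space is **negation-closed** if $\bar p=S\setminus p$ is in $O$ whenever $p$ is.

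We assume $O_s\neq\emptyset$ for every $s$, so that every state produces data. We put $\bigcap\emptyset=S$.

**Definition 2.** A **plausibility order**, or **prior**, is a total preorder $\preceq$ on $S$. Smaller states are more plausible. We write $\prec$ for the strict part, $\simeq$ for ties, and
$$\min\nolimits_\preceq X=\{s\in X:s\preceq t\text{ for all }t\in X\}.$$

As in [2, 3], priors need not be well-founded, so this set may be empty.

**Definition 3.** **Minimal revision** (**mini**) by $p$ makes every state in $\min_\preceq p$ strictly more plausible than every state outside that set, and keeps all other comparisons. We write $\preceq_\sigma$ for the result of revising successively by the members of a finite sequence $\sigma$. The **conjecture** of **mini** after $\sigma$ is $\min_{\preceq_\sigma}S$. The conjecture of **conditioning** (**cond**) after $p_0,\dots,p_n$ is $\min_\preceq(p_0\cap\dots\cap p_n)$.

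**Definition 4.** A **stream** is an infinite sequence of observables. It is **sound** for $s$ if all its entries are in $O_s$, and **complete** for $s$ if every member of $O_s$ occurs in it. A prior is **appropriate** for a method if, for every $s$ and every sound and complete stream for $s$, the conjectures are eventually always $\{s\}$. The method **identifies** a space if some prior is appropriate. A space is **learnable** if some function from finite sequences to conjectures converges in this way.

When no method is named, we mean **mini**. A **definite finite tell-tale** for $s$ is a finite $F\subseteq O_s$ with $\bigcap F=\{s\}$. A space is finitely identifiable iff every state has one ([14]; [2, Prop. 1]). We will use the theorem of [3] that every learnable space has a prior appropriate for **cond**.

## 3 Learning with Minimal Revision

### 3.1 Which Priors Work on Arbitrary Spaces?

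**Definition 5.** Given $\preceq$ and $s$, let
$$B_s=\{t:t\prec s\},\qquad E_s=\{t:t\simeq s\},\qquad T_s=\{p\in O_s:p\cap B_s=\emptyset\}.$$
The members of $T_s$ are the **triggers** of $s$.

Thus $p$ is a trigger of $s$ iff $s\in\min_\preceq p$. The next lemma shows that evidence arriving before the first trigger is lost, while all later evidence is kept.

**Lemma 1.** *Let $p_0,p_1,\dots$ be sound for $s$.*

*(i) If no $p_i$ is in $T_s$, then no conjecture contains $s$.*

*(ii) If $p_m$ is the first entry in $T_s$, then for $n\ge m$ the conjecture after $p_0,\dots,p_n$ is $E_s\cap p_m\cap\dots\cap p_n$.*

*Proof.* If $p\in O_s\setminus T_s$, then $p$ meets $B_s$, so $\min_\preceq p\subseteq B_s$. Revising by $p$ therefore changes no comparison involving $s$. By induction, $B_s$, $E_s$ and $T_s$ stay the same until a trigger occurs. In case (i), $B_s$ is nonempty because it meets $p_0$, so $s$ is never minimal.

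In case (ii), the minimal states of $p_m$ at the time it occurs are those of $E_s\cap p_m$, and they become the conjecture. Whenever the conjecture $C$ contains $s$ and some $p\in O_s$ is observed, the minimal states of $p$ are those of $C\cap p$, which is therefore the next conjecture. The formula follows by induction. ∎

**Theorem 1.** *A prior on an arbitrary epistemic space is appropriate for **mini** iff every state $s$ satisfies:*

*(M1) $T_s\ne\emptyset$;*

*(M2) for every finite $X\subseteq O_s\setminus T_s$ there is a finite $F\subseteq O_s\setminus X$ with $E_s\cap\bigcap F=\{s\}$.*

*Proof.* [⇒] Lemma 1(i) gives (M1). Given $X$, consider a stream that lists $X$ and then enumerates $O_s\setminus X$, beginning with a trigger and repeating entries if necessary. It is sound and complete for $s$, so the conjectures converge to $\{s\}$. Lemma 1(ii) now supplies $F$.

[⇐] Take a sound and complete stream for $s$. By (M1) it has a first trigger $p_m$. Apply (M2) to $X=\{p_0,\dots,p_{m-1}\}$. Every member of $F$ occurs in the stream, and none occurs before position $m$. By Lemma 1(ii), the conjectures are eventually always $\{s\}$. ∎

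The necessity of (M1) is [2, Lemma 3]. The idea of presenting useful evidence too early comes from [2, Lemma 4], which is essentially part (iii) below.

**Corollary 1.**

*(i) A prior without ties is appropriate iff every state has a trigger.*

*(ii) If $O_s$ is finite, (M2) holds at $s$ iff $E_s\cap\bigcap T_s=\{s\}$.*

*(iii) Let $\preceq$ be appropriate and $s\neq t$. If $O_s\setminus O_t$ is finite and every trigger of $s$ contains $t$, then $s\prec t$.*

*Proof.* In (i), $E_s=\{s\}$. In (ii), the strongest instance of (M2) is $X=O_s\setminus T_s$. In (iii), (M1) gives $s\preceq t$, and $s\simeq t$ would violate (M2) for $X=O_s\setminus O_t$. ∎

On finite spaces, Theorem 1 with part (ii) gives [2, Theorem 3]. For the prior in which all states are tied, $T_s=O_s$ and (M2) asks for a definite finite tell-tale. This gives [2, Theorem 1]. Infinite spaces allow behaviour that neither result covers.

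**Example 1.** Take states $s,t,a_n,b_n$ and observables $\{s,t\}$, $\{s,a_n\}$, $\{t,b_n\}$, for $n\in\mathbb N$. By Corollary 1(iii), an appropriate prior has $a_n\prec s$ and $b_n\prec t$. Then $\{s,t\}$ is the only trigger of $s$ and of $t$. So these states must be tied, and no trigger separates them, which on a finite space would prevent learning. Nevertheless, the two-level prior with $\{s,t\}$ as its less plausible level is appropriate. For (M2) at $s$, choose any $\{s,a_n\}\notin X$, and argue symmetrically at $t$. The conditions at the other states are immediate.

### 3.2 Minimal Revision is Universal when Observations Can Be Combined

The observables **form a base** if for all $s$ and all $p,q\in O_s$ there is $r\in O_s$ with $r\subseteq p\cap q$. Closure under intersection suffices.

**Theorem 2.** *If the observables form a base, **mini** and **cond** have the same appropriate priors. Hence **mini** identifies every learnable space whose observables form a base.*

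*Proof.* Let $\preceq$ be appropriate for **cond**, and fix $s$. Convergence gives a finite $F\subseteq O_s$ with $\min_\preceq\bigcap F=\{s\}$. Choose $r\in O_s$ with $r\subseteq\bigcap F$. Then $r$ is a trigger and $E_s\cap r=\{s\}$, so $\{r\}$ witnesses (M2) for every $X$.

Conversely, let $\preceq$ be appropriate for **mini**. Take a trigger $p$ of $s$, and take $F$ from (M2) with $X=\emptyset$. Once $p$ and all of $F$ have been observed, **cond** conjectures $\{s\}$ forever. The last claim follows from the theorem of [3] quoted in Section 2. ∎

### 3.3 Finite Obstructions Suffice when States Have Finitely Many Observables

**Definition 6.** For $s\in E\subseteq Y\subseteq S$, let $P(s,E,Y)=\{p\in O_s:p\cap Y\subseteq E\}$. A nonempty $E\subseteq Y$ is **detachable from** $Y$ if every $s\in E$ satisfies
$$P(s,E,Y)\ne\emptyset\quad\text{and}\quad Y\cap\bigcap P(s,E,Y)=\{s\}.\tag{1}$$

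Informally, $E$ can serve as the least plausible level of $Y$.

**Theorem 3.** *Suppose every $O_s$ is finite. Then **mini** identifies $\mathbf S$ iff every nonempty finite $Y\subseteq S$ has a detachable subset. For finite $\mathbf S$, one can decide this, and find an appropriate prior if there is one, in time polynomial in $|S|+|O|$.*

*Proof.* [⇒] Fix an appropriate prior and let $E$ be the set of least plausible states of $Y$. For $s\in E$ we have $E\subseteq E_s$ and $Y\setminus E\subseteq B_s$. Hence $\emptyset\neq T_s\subseteq P(s,E,Y)$, and (1) follows from Corollary 1(ii).

[⇐] Given a finite $Y$, put $Y_0=Y$. As long as $Y_i\neq\emptyset$, choose $D_i$ detachable from $Y_i$ and put $Y_{i+1}=Y_i\setminus D_i$. Order $Y$ with the $D_i$ as levels, later ones being more plausible. For $s\in D_i$ put $P_s=P(s,D_i,Y_i)$. Then for all $s,t\in Y$:

(∗) $\emptyset\ne P_s\subseteq O_s$; if $t\prec s$, no member of $P_s$ contains $t$; if $t\simeq s$ and $t\ne s$, some member of $P_s$ omits $t$.

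If $S$ is finite, take $Y=S$. Otherwise do this for an increasing sequence of finite sets with union $S$. Each comparison of two states, and each $P_s$, has finitely many possible values. A diagonal argument gives a subsequence along which each of them is eventually constant. The limit is a total preorder on $S$, with sets $P_s$ satisfying (∗) for all $s,t$. In either case $\emptyset\ne P_s\subseteq T_s$ and $E_s\cap\bigcap P_s=\{s\}$, so Theorem 1 applies.

For the algorithm, note that (1) is preserved when $E$ grows inside $Y$. Start with $E=Y$ and repeatedly delete a state violating (1). No member of a detachable set is ever deleted. So the process ends with a detachable set if one exists, and with $\emptyset$ otherwise. Use it to choose the $D_i$, starting from $Y_0=S$. After polynomially many tests of (1), we have an appropriate prior or a nonempty set with no detachable subset. ∎

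## 4 Is There a Tell-Tale Criterion for All Spaces?

Tell-tale criteria, going back to Angluin [1], quantify over states, observables and finite sets of these. So does Theorem 3. In general, Theorem 1 describes the spaces identified by **mini** using one further quantifier, over priors. We show that this quantifier cannot be removed.

Beros [4] proved completeness results in the arithmetical hierarchy for computable language learning. Cipriani and Rossegger [6] proved a $\boldsymbol\Sigma^1_1$-completeness result for learning families of structures, where the difficulty comes from isomorphism. In our setting it comes from the revision method, and the spaces themselves are easy to learn.

**Definition 7.** A space is **sparse** if it is negation-closed, each observable or its complement has at most four elements, and all states but one have definite finite tell-tales.

Conditioning identifies every sparse space: put the exceptional state first and tie all the others.

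We will encode in sparse spaces an infinite version of the AND/OR precedence constraints used in scheduling [8, 12].

**Definition 8.** A **precedence system** $\mathcal P$ consists of a nonempty countable set $U$ and a set of **rules** $(u,V)$, where $u\in U$, $V\subseteq U\setminus\{u\}$ and $|V|\le2$. We call $u$ the **head** of the rule, and require every element of $U$ to head some rule. A **solution** is a strict linear order $<$ on $U$ in which every $u$ heads a rule $(u,V)$ with $u<v$ for all $v\in V$.

Let $\mathcal P^*$ be the disjoint union of countably infinitely many copies of $\mathcal P$, with underlying set $U^*$. The states of the space $\mathbf S(\mathcal P)$ are a new state $z$, the elements of $U^*$, and new states $b^a_0,b^a_1,\dots$ for each rule $a$ of $\mathcal P^*$. Each such rule $a=(u,V)$ contributes the **small** observables
$$h^a=\{u,b^a_0,b^a_1\},\qquad r^a_i=\{b^a_i,b^a_{i+1}\}\cup V\quad(i\in\mathbb N).$$
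The remaining observables are the complements of the small ones. They are exactly the observables containing $z$. Since $h^a\setminus r^a_0=\{u\}$ and $r^a_i\setminus r^a_{i+1}=\{b^a_i\}$, this is a sparse epistemic space.

**Lemma 2.** *$\mathbf S(\mathcal P)$ has an appropriate prior iff $\mathcal P$ has a solution. It has a well-founded appropriate prior iff $\mathcal P$ has a solution that is a well-order.*

*Proof.* [⇐] Concatenate copies of a solution, in a sequence of type $\omega$, to get a solution of $\mathcal P^*$. For each $u\in U^*$ choose a rule $a(u)$ witnessing this. Order the states, without ties, as follows:

1. first $z$;
2. then the states $b^a_i$ of the unchosen rules, lexicographically by a fixed enumeration of the rules and by $i$;
3. then the blocks $u,b^{a(u)}_0,b^{a(u)}_1,\dots$, arranged according to the solution.

Every member of $O_z$ is a trigger of $z$. Each $r^a_i$ is a trigger of $b^a_i$, and each $h^{a(u)}$ is a trigger of $u$. By Corollary 1(i) the prior is appropriate. It is a well-order if the solution is.

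[⇒] Let $\preceq$ be appropriate. All members of $O_z$ are cofinite. Hence $B_z$ is finite by (M1), and $E_z$ is finite by (M2). So there is a copy of $\mathcal P$ all of whose states, including its states $b^a_i$, are strictly less plausible than $z$. We work in this copy. All triggers of its states omit $z$, so they are small.

Fix a rule $a=(u,V)$ and drop the superscript. Each $b_i$ lies in at most three small observables, so $O_{b_i}\setminus O_{b_{i+1}}$ is finite. The only possible triggers of $b_0$ are $h$ and $r_0$, and both contain $b_1$. Corollary 1(iii) gives $b_0\prec b_1$.

Suppose $i\ge1$ and $b_{i-1}\prec b_i$. Every small observable containing $b_i$, other than $r_i$, contains $b_{i-1}$. So $r_i$ is the unique trigger of $b_i$. It follows that $b_i\preceq v$ for all $v\in V$ and, by Corollary 1(iii), that $b_i\prec b_{i+1}$. By induction,
$$b_i\prec b_{i+1}\preceq v\qquad\text{for all }i\in\mathbb N,\ v\in V.\tag{2}$$

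By (2), no $r^a_i$ is a trigger of an element of $U$. Each $u\in U$ therefore has a trigger $h^a$ with $a=(u,V)$, and then $u\preceq b^a_0\prec v$ for all $v\in V$. Breaking the ties of $\preceq$ on $U$ by a fixed enumeration gives a solution. It is a well-order if $\preceq$ is well-founded. ∎

We code a space with $S=\mathbb N$ by a matrix $\chi\in2^{\mathbb N\times\mathbb N}$ whose rows list its observables, possibly with repetitions. A set of codes is **$\boldsymbol\Sigma^1_k$-complete** if it is $\boldsymbol\Sigma^1_k$ and every $\boldsymbol\Sigma^1_k$ subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Trees are sets of finite sequences closed under initial segments. We write $\epsilon$ for the empty sequence and $\tau k$ for the extension of $\tau$ by $k$. We use the following standard facts [9, 13].

- Every $\boldsymbol\Sigma^1_1$ set reduces continuously to the set of trees on $\mathbb N$ with an infinite branch.
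- Every $\boldsymbol\Sigma^1_2$ set reduces continuously to the set of trees $R$ on $\mathbb N\times\mathbb N$ such that, for some $f\in\mathbb N^{\mathbb N}$, the tree $R(f)=\{\rho:(f{\restriction}|\rho|,\rho)\in R\}$ has no infinite branch.
- A tree on $\mathbb N$ with no infinite branch is well-ordered by the Kleene–Brouwer order, which puts each sequence before its proper initial segments.

**Theorem 4.** *The set of codes of spaces identified by **mini** is $\boldsymbol\Sigma^1_1$-complete. The set of codes of spaces identified by **mini** with a well-founded prior is $\boldsymbol\Sigma^1_2$-complete. Both lower bounds hold already for sparse spaces.*

*Proof.* [Upper bounds] Being a code, being a total preorder, (M1) and (M2) are arithmetical conditions on $\chi$ and $\preceq$. Well-foundedness is $\Pi^1_1$. Quantifying existentially over $\preceq$ gives the two bounds.

[$\boldsymbol\Sigma^1_1$-hardness] Given a tree $T$, take elements $x$ and $y_\tau$ for $\tau\in\mathbb N^{<\mathbb N}$, with the rules
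$$(x,\{y_\epsilon\}),\qquad (y_\tau,\{x\})\ \text{ for all }\tau,\qquad (y_\tau,\{y_{\tau k}\})\ \text{ for }\tau\in T,\ k\in\mathbb N.$$
In a solution, $x<y_\epsilon$. Whenever $x<y_\tau$, the element $y_\tau$ must use a rule of the third kind, so $\tau\in T$ and $y_\tau<y_{\tau k}$ for some $k$. Iterating gives an infinite branch of $T$.

Conversely, let $f$ be an infinite branch. List first the $y_\tau$ with $\tau$ not an initial segment of $f$, then $x$, then $y_{f\restriction0},y_{f\restriction1},\dots$. This is a solution.

[$\boldsymbol\Sigma^1_2$-hardness] Let $R$ be a tree on $\mathbb N\times\mathbb N$. Fix a computable enumeration $\rho_0,\rho_1,\dots$ of $\mathbb N^{<\mathbb N}$ with $|\rho_j|\le j$. Take elements $x$, $y_\tau$ and $w_\rho$ for $\tau,\rho\in\mathbb N^{<\mathbb N}$. For $|\tau|=j$, let $W_\tau=\{w_{\rho_j}\}$ if $(\tau{\restriction}|\rho_j|,\rho_j)\in R$, and $W_\tau=\emptyset$ otherwise. For every $f$,
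$$\bigcup_jW_{f\restriction j}=\{w_\rho:\rho\in R(f)\}.\tag{3}$$
The rules, for all $\tau,\rho,k$, are
$$(x,\{y_\epsilon\}),\quad(y_\tau,\{x\}),\quad(y_\tau,\{y_{\tau k}\}\cup W_\tau),$$
$$(w_\rho,\{x\}),\quad(w_\epsilon,\emptyset),\quad(w_{\rho k},\{w_\rho\}).$$

Suppose a well-order is a solution. As before, we obtain $f$ such that each $y_{f\restriction j}$ follows $x$ and precedes all of $W_{f\restriction j}$. By (3), $x<w_\rho$ for every $\rho\in R(f)$. Hence $w_{\rho k}<w_\rho$ whenever $\rho k\in R(f)$. An infinite branch of $R(f)$ would give an infinite descending sequence, so there is none.

Conversely, suppose $R(f)$ has no infinite branch. List $x$, then $y_{f\restriction0},y_{f\restriction1},\dots$, then the $w_\rho$ with $\rho\in R(f)$ in Kleene–Brouwer order. Put all the remaining elements before $x$, in type $\omega$. This is a well-order. The elements before $x$ use their rules with $V=\{x\}$. Each $y_{f\restriction j}$ uses the rule with $k=f(j)$, by (3). The element $x$ and the $w_\rho$ with $\rho\in R(f)$ use the first, fifth and sixth kinds of rule. So the order is a solution.

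In both constructions the rules form an infinite subset of a fixed countable set, and membership is decidable from the tree. A code of $\mathbf S(\mathcal P)$ is therefore uniformly computable from the tree, and depends continuously on it. Lemma 2 completes both reductions. ∎

Any criterion that quantifies only over states, observables and finite sets of these defines a Borel set of codes. By Theorem 4, no such criterion describes the spaces identified by **mini**. Suitable priors can also be very hard to compute.

**Corollary 2.** *Some sparse space with a computable code is identified by **mini** but has no hyperarithmetical appropriate prior, and in particular no computable one.*

*Proof.* By a theorem of Kleene, some computable tree on $\mathbb N$ has an infinite branch but no hyperarithmetical one [15, Ch. 16]. Apply the first reduction to it. An appropriate prior computes a solution, once the copy in the proof of Lemma 2 is fixed. A solution computes a branch, by starting at $\epsilon$ and repeatedly searching for $k$ with $y_\tau<y_{\tau k}$. ∎

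## 5 When Can Minimal Revision Learn with Errors?

In this section all spaces are negation-closed.

**Definition 9** ([3]). A stream is **fair** for $s$ if it is complete for $s$, only finitely many of its entries are errors (observables omitting $s$), and each occurrence of an error $p$ is followed at some later point by $\bar p$. A prior is **fair-appropriate** if, for every $s$, **mini** converges to $\{s\}$ on every fair stream for $s$.

Any finite sequence followed by a sound and complete stream for $s$ is fair for $s$. This gives the following fact.

**Fact 1.** *If $\preceq$ is fair-appropriate, then every $\preceq_\sigma$ is appropriate.*

Write $B^\sigma_s,E^\sigma_s,T^\sigma_s$ for the sets of Definition 5 computed in $\preceq_\sigma$. Call $p\in O_s$ **pending after** $\sigma$ if $p$ does not occur in $\sigma$, or $\bar p$ occurs in $\sigma$ after the last occurrence of $p$.

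**Proposition 1.** *A prior on an infinite negation-closed space is fair-appropriate iff, for every $s$ and $\sigma$, there is a finite set $F\subseteq O_s$ of observables pending after $\sigma$ with $F\cap T^\sigma_s\neq\emptyset$ and $E^\sigma_s\cap\bigcap F=\{s\}$.*

*Proof.* [⇒] As $S$ is infinite, so is $O$, and by negation-closure so is $O_s$. Thus infinitely many observables are pending. Following $\sigma$ by an enumeration of them gives a fair stream for $s$. Lemma 1, applied to $\preceq_\sigma$, supplies $F$.

[⇐] In a fair stream for $s$, every observable pending after an initial segment occurs later. Let $\sigma$ be an initial segment containing all the errors. Some member of $T^\sigma_s$ occurs later, so by Lemma 1 the conjecture after some longer segment $\tau$ contains $s$. Then $T^\tau_s=O_s$. All members of the set $F$ given for $\tau$ occur after $\tau$, and Lemma 1(ii) gives convergence. ∎

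In contrast with Theorem 4, the spaces that admit such a prior have a simple description.

**Definition 10.** A space is **rich** if, for every $s$ and every finite $B\subseteq S\setminus\{s\}$, infinitely many members of $O_s$ are disjoint from $B$.

For example, $\mathbb N$ with its finite and cofinite subsets is rich. Every rich space is infinite.

**Theorem 5.** *A negation-closed space has a fair-appropriate prior iff it has at most two states or is rich. In the first case every prior is fair-appropriate. In the second, every linear order of type $\omega$ is.*

*Proof.* [⇐] The case of one state is trivial. If $S=\{s,t\}$, both singletons are observables. On a fair stream for $s$, some occurrence of $\{s\}$ is followed by no occurrence of $\{t\}$. Revising by $S$ or $\emptyset$ changes nothing, so from then on the conjecture is $\{s\}$.

Now let the space be rich and let $\preceq$ have type $\omega$. A revision moves at most one state to the front, so every $\preceq_\sigma$ has type $\omega$. Thus $B^\sigma_s$ is finite and $E^\sigma_s=\{s\}$. By richness, some $p\in T^\sigma_s$ does not occur in $\sigma$. Apply Proposition 1 with $F=\{p\}$.

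[⇒] Suppose $|S|\ge3$ and $\preceq$ is fair-appropriate, but richness fails for $s$ and $B$. For each of the finitely many $p\in O_s$ disjoint from $B$, other than $\{s\}$, add to $B$ a state of $p\setminus\{s\}$. Enlarge $B$ inside $S\setminus\{s\}$ if necessary, so that $|B|\ge2$. Now $B$ is finite and meets every member of $O_s$ other than $\{s\}$. We build a stream in three phases.

[Phase 1] For each $t\in B$ in turn, present observations until $t$ is the unique most plausible state. Fact 1 makes this possible. Then present $\{s\}$, if it is an observable. Revision never creates ties, so from now on no member of $B$ is tied with another state.

[Phase 2] List $B$ as $t_1,\dots,t_k$, with $t_1$ its currently least plausible member. For $i=1,\dots,k$, present a trigger $q_i$ of $t_i$ in the current order. It exists by Fact 1 and (M1), and it moves $t_i$ alone to the front. Just before $q_i$ is presented, another member of $B$ is strictly more plausible than $t_i$: take $t_2$ if $i=1$, and $t_{i-1}$ otherwise. So $q_i$ omits that member, and $q_i\ne S\setminus\{s\}$. At the end of this phase, all of $B$ is strictly more plausible than $s$.

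[Phase 3] Enumerate $O_s\setminus\{\{s\}\}$, with repetitions if necessary. This set is nonempty: take an observable separating $t_1$ from $t_2$, and choose whichever of it and its complement contains $s$.

The stream is complete for $s$ and has finitely many errors. Phase 3 corrects all of them except possibly $S\setminus\{s\}$. That error can occur only in Phase 1, and is corrected at the end of that phase. So the stream is fair for $s$. But every entry of Phase 3 meets $B$, so none is a trigger of $s$ in the order reached after Phase 2. By Lemma 1(i), no later conjecture contains $s$, a contradiction. ∎

**Corollary 3.** *No finite negation-closed space with three or more states has a fair-appropriate prior.*

This extends [2, Prop. 2(ii)] from one space to all such spaces.

When all levels of the prior are finite, we can test fair-appropriateness without computing any revision. A **front** is a union of finitely many, possibly zero, pairwise disjoint sets of the form $\min_\preceq q$ with $q\in O$. The following theorem is proved in the Appendix.

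**Theorem 6.** *Let the space be negation-closed and rich, and let every $E_s$ be finite. Then $\preceq$ is fair-appropriate iff, for every $s$ and every front $P$ with $s\notin P$, some trigger of $s$ is disjoint from $P$.*

## 6 Conclusion

Two conditions characterise the priors appropriate for minimal revision on every epistemic space (Theorem 1). They yield descriptions that do not mention priors when the observables form a base (Theorem 2) or each state satisfies finitely many of them (Theorem 3). No Borel description exists in general, even when only one state lacks a definite finite tell-tale (Theorem 4). Requiring tolerance of errors restores a simple description of the spaces (Theorem 5).

For priors with infinite levels, our criterion on fair streams (Proposition 1) refers to the revised orders. We leave open whether it has a form as direct as Theorem 6.

## Appendix

### Proof of Theorem 6

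A revision by $q$ **promotes** the currently minimal states of $q$. Let $P_\sigma$ be the set of states promoted at some step of $\sigma$.

**Lemma 3.** *In $\preceq_\sigma$, the set $P_\sigma$ strictly precedes its complement, and the complement is ordered as in $\preceq$. The sets $P_\sigma$ are exactly the fronts.*

*Proof.* We use induction on $\sigma$, starting from $P_\epsilon=\emptyset$. If the next observable $q$ meets $P_\sigma$, its minimal states lie in $P_\sigma$, and no new state is promoted. If $q$ is disjoint from $P_\sigma$, its minimal states are those of $\min_\preceq q$, and this set is added to $P_\sigma$. Both cases preserve the first claim, and they show that $P_\sigma$ is a front.

Conversely, write a front as a union of disjoint nonempty sets $M_i=\min_\preceq q_i$, for $1\le i\le k$, listed from more to less plausible, with ties in any order. For $i<j$, a state in $M_i\cap q_j$ would belong to $M_j$. Hence $q_j$ is disjoint from all earlier $M_i$, and the sequence $q_1,\dots,q_k$ promotes exactly the given front. ∎

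*Proof of Theorem 6.* [⇒] Let $P$ be a front with $s\notin P$, and choose $\sigma$ with $P_\sigma=P$. By Lemma 3, $B^\sigma_s=P\cup B_s$. By Fact 1 and (M1), some member of $O_s$ is disjoint from this set. It is a trigger of $s$ disjoint from $P$.

[⇐] Take a fair stream for $s$. We first show that $s$ is promoted at some step. Suppose not, and let $\sigma$ be an initial segment containing all the errors. Then $P_\sigma$ is a front omitting $s$, so some $p\in T_s$ is disjoint from it.

If $p$ occurs in $\sigma$, then it contains no state promoted earlier, so it promotes $\min_\preceq p$, which contains $s$. Otherwise $p$ occurs after $\sigma$. Since $B^\sigma_s=P_\sigma\cup B_s$, we have $p\in T^\sigma_s$. By Lemma 1(ii), the first member of $T^\sigma_s$ after $\sigma$ promotes $s$. Both cases contradict our assumption.

We may therefore choose an initial segment $\tau$ that contains all the errors and has $s\in P_\tau$. The front $P_\tau$ is finite, because all levels of $\preceq$ are finite. By Lemma 3 it contains $B^\tau_s\cup E^\tau_s$. By richness, some $p\in O_s$ not occurring in $\tau$ is disjoint from $P_\tau\setminus\{s\}$. Then $p\in T^\tau_s$ and $E^\tau_s\cap p=\{s\}$. By completeness $p$ occurs after $\tau$, and by Lemma 1(ii) every conjecture from then on is $\{s\}$. ∎
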